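\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assTR}{Assumption TR$_s$ (Target Regularity)}
\newtheorem{myalg}{Algorithm}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\Uad{{U_{\mathrm{ad}}}}
\def\I{\mathcal{I}}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp mesh-dependent stopping indices for the inexact Bregman method in elliptic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long the inexact Bregman method may run on a finite element mesh of size $h$ when it is applied to the box-constrained control of the Poisson equation. Let $\gamma_k$ be the sum of the reciprocals of the first $k$ regularization parameters. For a piecewise $H^s$ target, the controls converge strongly if $k\to\infty$ and $\gamma_k=O(h^{-8/(4-s)})$ in the case $0\le s<2$, or $\gamma_k=o(h^{-4})$ in the case $s\ge2$. Examples show that each of these conditions is sharp. No attainability, source condition or active set condition is required. The earlier analysis of the method covers $\gamma_k=O(h^{-1})$. The same thresholds hold for Tikhonov regularization.
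\end{abstract}

\section{Introduction}
Our subject is the optimal control problem
\begin{equation}\label{P}\tag{\textbf{P}}
\text{Minimize}\quad \frac12\|Su-z\|^2_{L^2(\Omega)}\quad\text{over}\quad \Uad:=\{u\in L^2(\Omega):\ u_a\le u\le u_b\},
\end{equation}
where $y=Su$ solves $-\Delta y=u$ in $\Omega$ and $y=0$ on $\partial\Omega$. The target $z$ need not be attainable. The solution $u^\dagger$ may be at the bounds on one part of $\Omega$ and strictly between them on another.

P\"orner and Wachsmuth \cite{PW} applied the Bregman iteration of \cite{Osher,Burger} to \eqref{P} and proved strong convergence. With regularization parameters $\alpha_k$, the progress of the iteration is measured by
\[
\gamma_k:=\sum_{i=1}^k\frac1{\alpha_i}.
\]
P\"orner \cite{P} then allowed inexact solves and replaced $S$ by a finite element operator $S_h$. Under a source condition or an active set condition, he obtained convergence as $h\to0$ if the iteration is stopped at a suitable index $k(h)$. In the second case the result concerns the best iterate. His index is defined by a bound $\sum_{i\le k(h)}H_i\le C$, whose terms satisfy $H_i\ge ch^2\gamma_i/\alpha_i$. This forces $\gamma_{k(h)}=O(h^{-1})$. It is natural to ask whether stopping is necessary at all and, if so, how large $k(h)$ may be.

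More is known for Tikhonov regularization with parameter $\beta$, where $1/\beta$ takes the place of $\gamma_k$. The variational discretization of Hinze \cite{Hinze} has a control error of order $h^2/\beta$, see \cite{W13} and \cite[Section 3]{P}. This gives convergence for $1/\beta=o(h^{-2})$. The same scale appears in the parameter-independent quasi-best approximation results of \cite{GKVW}. Two special situations are known to be better. For bang-bang solutions there are estimates which remain valid as $\beta\to0$, see \cite{DH,W15}. For attainable data, the condition $\|S-S_h\|^2/\beta\to0$ is classical in linear regularization theory \cite{PV}. In the same spirit, $\beta=h^4$ is the optimal choice for approximating the target in the absence of constraints \cite{LLSY}. I know of no convergence result for the controls beyond the scale $h^{-2}$ when the target is not attainable and the solution is not bang-bang.

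We answer the question for both methods. For $z\in H^s(\Omega)$ and $k(h)\to\infty$, the last iterate converges to $u^\dagger$ in $L^2(\Omega)$ provided that
\begin{equation}\label{rule}
\gamma_{k(h)}=
\begin{cases}
O\big(h^{-8/(4-s)}\big)&\text{if }0\le s<2,\\
o\big(h^{-4}\big)&\text{if }s\ge2.
\end{cases}
\end{equation}
This holds on all shape-regular meshes, and piecewise regularity of $z$ is enough. Conversely, on a standard family of uniform meshes, every rule which violates \eqref{rule} fails for some $z\in H^s(\Omega)$. With constant $\alpha_k$ and a piecewise smooth target, one may therefore take $o(h^{-4})$ steps instead of $O(h^{-1})$.

The exponent can be understood as follows. After $k$ steps the method resolves the length $\ell=\gamma_k^{-1/4}$. Where the bounds are inactive the adjoint state vanishes, but its Ritz projection is polluted by an error of order $h^2$. The iteration multiplies this error by $\gamma_k$, which is why global estimates stop at $h^{-2}$. However, the iteration compensates for pollution from distances much larger than $\ell$. What remains has size $h^2\ell^s$, and the balance $\gamma_kh^2\ell^s\approx1$ gives \eqref{rule}.

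Section \ref{sec:prelim} fixes the setting and the assumption on the target. In section \ref{sec:discrete} we prove a local decay estimate and use it to treat the discretized Tikhonov problem. Section \ref{sec:bregman} carries the result over to the Bregman method. The examples proving sharpness follow in section \ref{sec:examples}, and section \ref{sec:conclusion} concludes.

\paragraph*{Notation.}
We write $\|\cdot\|_A$ for the norm of $L^2(A)$ and omit $A=\Omega$. The scalar product is $(\cdot,\cdot)$, and $P$ is the pointwise projection onto $\Uad$. The letter $c$ denotes constants which do not depend on $h$, $k$ or $\beta$.

\section{Assumptions and preliminary results}\label{sec:prelim}
Throughout, $\Omega\subset\R^n$ with $n\in\{2,3\}$ is a bounded open convex polytope, $z\in L^2(\Omega)$, and $u_a,u_b\in L^\infty(\Omega)$ satisfy $u_a\le u_b$.

\subsection{Optimality conditions and finite elements}
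The operator $S$ maps $L^2(\Omega)$ onto $H^2(\Omega)\cap H^1_0(\Omega)$. On $L^2(\Omega)$ it is compact, self-adjoint and injective. Hence \eqref{P} has a unique solution $u^\dagger$. With $y^\dagger:=Su^\dagger$ and $p^\dagger:=S(z-y^\dagger)$, it is characterized within $\Uad$ by
\begin{equation}\label{opt}
u^\dagger=u_a\ \text{ where }p^\dagger<0,\qquad u^\dagger=u_b\ \text{ where }p^\dagger>0.
\end{equation}
In particular, $p^\dagger=0$ a.e.\ on the inactive set $\I:=\{u_a<u^\dagger<u_b\}$.

We use a shape-regular family of conforming simplicial meshes with cell diameters at most $h\le1$. Let $Y_h\subset H^1_0(\Omega)$ consist of the continuous piecewise linear functions, let $R_h$ be the Ritz projection onto $Y_h$, and put $S_h:=R_hS$. Then $S_h$ is self-adjoint, and the standard $L^2$ estimate reads
\begin{equation}\label{fem}
\|v-R_hv\|\le ch^2\|\Delta v\|\qquad\forall v\in H^2(\Omega)\cap H_0^1(\Omega).
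\end{equation}
Equivalently, $\|S-S_h\|\le ch^2$.

\subsection{Bregman iteration}
The following method is the one introduced in \cite{P}.

\begin{myalg}\label{alg}
Start from $\lambda_0=0$. For $k=1,2,\dots$ do:
\begin{enumerate}
\item Find $u_{k}\in L^2(\Omega)$ with
\[
\Big(1+\frac1{\alpha_k}\Big)\Big\|u_k-P\Big(\lambda_{k-1}+\frac1{\alpha_k}S_h(z-S_hu_k)\Big)\Big\|\le\eps_k.
\]
\item Put $\lambda_k:=\lambda_{k-1}+\alpha_k^{-1}S_h(z-S_hu_k)$.
\end{enumerate}
\end{myalg}

We write $u_k^h$ when the mesh matters. The parameters $\alpha_k>0$ and $\eps_k\ge0$ are independent of $h$, and we assume
\begin{equation}\label{par}
\sup_k\alpha_k<\infty,\qquad \sup_k\gamma_{k-1}\eps_k<\infty,
\end{equation}
where $\gamma_0:=0$. This includes the tolerances of the convergence results in \cite[Section 4]{P}. It implies $\gamma_k^{-1}\le c/k$ and $\eps_k\le c/k$. Note that step 1 says
\begin{equation}\label{res}
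(1+\alpha_k^{-1})\|u_k-P(\lambda_k)\|\le\eps_k.
\end{equation}

\subsection{Regularity of the target}
Let $s\in[0,2]$.

\begin{assTR}
There is an open set $G\subset\Omega$ with $|\I\setminus G|=0$ and $z\in H^s_{\mathrm{loc}}(G)$.
\end{assTR}

Assumption TR$_0$ always holds. Assumption TR$_2$ holds if $z$ is locally $H^2$ outside a closed null set, so jumps across interfaces are allowed. It also holds for any $z$ for which the boundary of $\{p^\dagger=0\}$ is a null set, because $z=y^\dagger$ in the interior of that set.

The assumption enters only through the flatness of the adjoint state on $\I$. For $B_{5r}(x)\subset\Omega$ we put
\[
m(x,r):=r^{-n/2-s}\sum_{i=0}^2r^{i-2}\|\nabla^ip^\dagger\|_{B_{5r}(x)}.
\]

\begin{lemma}\label{lem:flat}
Under Assumption TR$_s$ we have $\lim_{r\to0}m(x,r)=0$ for almost all $x\in\I$.
\end{lemma}

\begin{proof}
Write $2+s=l+t$ with an integer $l$ and $0\le t<1$. Since $-\Delta p^\dagger=z-y^\dagger$, interior regularity gives $p^\dagger\in H^{l+t}_{\mathrm{loc}}(G)$. The gradient of an $H^1$ function vanishes a.e.\ on its zero set. Hence $\nabla^ip^\dagger=0$ a.e.\ on $\I$ for all $i\le l$. We claim that for almost all $x\in\I$,
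\[
\|\nabla^lp^\dagger\|_{B_r(x)}=o(r^{n/2+t}).
\]
For $t=0$ this is Lebesgue's differentiation theorem. For $t>0$, Fubini's theorem applied to the Slobodeckij seminorm shows that $y\mapsto|\nabla^lp^\dagger(y)|^2|y-x|^{-n-2t}$ is integrable near $x$ for almost all $x\in\I$. This implies the claim.

If $x$ is also a density point of $\I$, all these derivatives vanish on at least half of $B_r(x)$ for small $r$. Poincar\'e's inequality then gives $\|\nabla^ip^\dagger\|_{B_r(x)}\le cr\|\nabla^{i+1}p^\dagger\|_{B_r(x)}$ for $i<l$, and the result follows.
\end{proof}

\section{The discretized problem}\label{sec:discrete}
For $\beta>0$ let $u_{\beta,h}$ be the solution of
\begin{equation}\label{tikh}
\min_{u\in\Uad}\ \frac12\|S_hu-z\|^2+\frac\beta2\|u\|^2.
\end{equation}
It satisfies $u_{\beta,h}=P(p_{\beta,h}/\beta)$ with $p_{\beta,h}:=S_h(z-S_hu_{\beta,h})$.

\subsection{Notation and auxiliary results}
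We work with the error variables
\[
e:=u_{\beta,h}-u^\dagger,\quad w:=-S_he,\quad q:=p_{\beta,h}-p^\dagger-\beta u^\dagger,\quad g:=(S-S_h)u^\dagger.
\]
They satisfy $|e|\le u_b-u_a$, $\|g\|\le ch^2$ and $w+g=y^\dagger-S_hu_{\beta,h}$. For $\sigma>0$ we define
\[
F_\sigma:=\{u_a+\sigma\le u^\dagger\le u_b-\sigma\}.
\]

\begin{lemma}\label{lem:weak}
If $h\to0$ and $\beta\to0$, in any relation to each other, then $\|w\|+\|q\|+\|e\|_{\Omega\setminus\I}\to0$.
\end{lemma}

\begin{proof}
Comparison with $u^\dagger$ in \eqref{tikh}, together with \eqref{fem}, shows $\limsup\|Su_{\beta,h}-z\|\le\|y^\dagger-z\|$. Every weak limit point thus solves \eqref{P}, so $e\rightharpoonup0$. Compactness of $S$ and \eqref{fem} give $w\to0$ and $q\to0$. On each of the sets $\{u^\dagger=u_a\}$ and $\{u^\dagger=u_b\}$ the function $e$ has a fixed sign, so it tends to zero in $L^1$ there. Since $e$ is uniformly bounded, it also does so in $L^2$.
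\end{proof}

\begin{lemma}\label{lem:point}
We have $eq\ge\beta e^2$ a.e.\ in $\Omega$, and $|q|\le\sqrt{\beta eq}+eq/\sigma$ a.e.\ in $F_\sigma$.
\end{lemma}

\begin{proof}
Put $\mu:=u^\dagger+p^\dagger/\beta$. By \eqref{opt} we have $e=P(\mu+q/\beta)-P(\mu)$. The first inequality follows because the projection onto an interval is nondecreasing and $1$-Lipschitz. On $F_\sigma$ we have $\mu=u^\dagger$, hence $|e|\ge\min\{|q|/\beta,\sigma\}$. Thus $eq\ge\min\{q^2/\beta,\sigma|q|\}$, which gives the second inequality.
\end{proof}

\subsection{A local decay estimate}
We begin with two interior estimates of the type introduced by Nitsche and Schatz \cite{NS}. The squared cutoff is used as in \cite{DGS}. Here $B_t$ is the ball of radius $t$ about the origin.

\begin{lemma}\label{lem:cacc}
Consider a shape-regular mesh which covers $B_4$ and has cell diameters at most $\eta\le1/4$. Let $e,g\in L^2(B_4)$, and let $v,w$ be continuous and piecewise linear. Suppose that
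\begin{equation}\label{locsys}
(\nabla w,\nabla\xi)=-(e,\xi),\qquad(\nabla v,\nabla\xi)=(w+g,\xi)
\end{equation}
for all continuous piecewise linear $\xi$ with support in $B_4$. Then for $t\in\{2,3\}$,
\begin{equation}\label{cacc1}
\|v\|^2_{H^1(B_t)}\le c\|v\|_{B_{t+1}}\big(\|v\|_{B_{t+1}}+\|w\|_{B_4}+\|g\|_{B_4}\big).
\end{equation}
Moreover, for a function $0\le\phi\le1$ which equals $1$ on $B_1$ and is supported in $B_2$,
\begin{equation}\label{cacc2}
\int\phi\,(w^2+ev)\le c\|w\|_{B_2}\big(\|v\|_{H^1(B_2)}+\eta\|w\|_{B_2}+\|g\|_{B_2}\big)+c\eta\|e\|_{B_2}\|v\|_{B_2}.
\end{equation}
The constants depend only on $n$ and the shape regularity.
\end{lemma}

\begin{proof}
For $t\in\{1,2,3\}$ fix $\psi\in C_c^\infty(B_{t+1/2})$ with $0\le\psi\le1$ and $\psi=1$ on $B_t$, and put $\phi:=\psi^2$. All cells which meet the support of $\psi$ lie in $B_{t+1}$. In this proof, unmarked norms refer to that ball.

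For a continuous piecewise linear $\xi$, write the nodal interpolant of $\phi\xi$ as $\phi\xi+\Theta\xi$. On a cell $T$ of diameter $\eta_T$ we have $|\nabla^2(\phi\xi)|\le c(|\xi|+\psi|\nabla\xi|)$. Therefore
\[
\|\Theta\xi\|_T+\eta_T\|\nabla\Theta\xi\|_T\le c\eta_T^2\big(\|\xi\|_T+\|\psi\nabla\xi\|_T\big).
\]
We apply the inverse inequality on each cell and sum. For piecewise linear $\zeta$ this yields
\begin{equation}\label{super}
\begin{gathered}
\|\Theta\xi\|\le c\eta\|\xi\|,\qquad\|\nabla\Theta\xi\|\le c\|\xi\|,\\
|(\nabla\zeta,\nabla\Theta\xi)|\le c\|\zeta\|\big(\|\xi\|+\|\psi\nabla\xi\|\big).
\end{gathered}
\end{equation}
Testing the second equation in \eqref{locsys} with $\phi v+\Theta v$ now gives
\[
\|\psi\nabla v\|^2\le c\|v\|\big(\|w+g\|+\|v\|+\|\psi\nabla v\|\big).
\]
Young's inequality proves \eqref{cacc1}.

Next let $t=1$. We test the second equation with $\phi w+\Theta w$ and the first with $\phi v+\Theta v$. Subtraction and integration by parts lead to
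\begin{multline*}
(w+g,\phi w+\Theta w)+(e,\phi v+\Theta v)\\
=(w,2\nabla\phi\cdot\nabla v+v\Delta\phi)+(\nabla v,\nabla\Theta w)-(\nabla w,\nabla\Theta v).
\end{multline*}
By \eqref{super} the right-hand side is at most $c\|w\|\|v\|_{H^1(B_2)}$. The first estimate in \eqref{super} handles the terms with $\Theta$ on the left, and \eqref{cacc2} follows.
\end{proof}

We return to the error variables. For $x\in\Omega$ we define a local energy and a measure of the local perturbations by
\begin{align*}
E(x,r)&:=r^{-n}\int_{B_r(x)}\Big(\frac{w^2+eq}{r^4}+\frac{q^2}{r^8}\Big),\\
\omega(x,r)&:=\frac hr+\frac{\|g\|_{B_{4r}(x)}}{r^{n/2+2}}+\frac{\|u^\dagger-u^\dagger(x)\|_{B_{4r}(x)}}{r^{n/2}}+h^2r^{s-4}m(x,r).
\end{align*}
The next lemma is the main step. Its form is familiar from partial regularity theory \cite{Gia}. The underlying mechanism is the one which produces dead cores in equations with strong absorption \cite{ADS}.

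\begin{lemma}\label{lem:decay}
Let $\sigma>0$. There are $\delta\in(0,1/4]$ and $C_0>0$, independent of $x,r,h,\beta$, with the following property. If $B_{5r}(x)\subset\Omega$ and
\[
\beta\le\delta r^4,\qquad|B_{4r}(x)\setminus F_\sigma|\le\delta r^n,\qquad\omega(x,r)\le\delta,\qquad E(x,4r)\le\delta,
\]
then
\[
E(x,r)\le\frac12E(x,4r)+C_0\,\omega(x,r).
\]
\end{lemma}

\begin{proof}
The constants $c$ below do not depend on $\delta$. We abbreviate $\omega:=\omega(x,r)$.

We first localize the Ritz projection, so that pollution from outside $B_{5r}(x)$ does not enter $\omega$. Take $\chi\in C_c^\infty(B_{5r}(x))$ with $\chi=1$ on $B_{4r}(x)$ and $|\nabla^i\chi|\le cr^{-i}$ for $i\le2$. Put
\[
v:=p_{\beta,h}-R_h(\chi p^\dagger)-\beta u^\dagger(x),\qquad\rho:=q-v.
\]
For $\xi\in Y_h$ supported in $B_{4r}(x)$ we have $(\nabla R_h(\chi p^\dagger),\nabla\xi)=(z-y^\dagger,\xi)$. Hence $v$ and $w$ satisfy \eqref{locsys} for these $\xi$. On $B_{4r}(x)$ we have
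\[
\rho=R_h(\chi p^\dagger)-\chi p^\dagger+\beta\big(u^\dagger(x)-u^\dagger\big).
\]
Since $\|\Delta(\chi p^\dagger)\|\le cr^{n/2+s}m(x,r)$, estimate \eqref{fem} gives $\|\rho\|_{B_{4r}(x)}\le cr^{n/2+4}\omega$.

Now we map $B_{4r}(x)$ onto $B_4$. We divide $w,g$ by $r^2$ and $q,v,\rho,\beta$ by $r^4$, leave the values of $e$ unchanged, and keep all names. This preserves \eqref{locsys} and Lemma \ref{lem:point}. Let $F$ be the image of $F_\sigma$ and $\eta:=h/r$. Then
\[
\eta+\|g\|_{B_4}+\|\rho\|_{B_4}\le c\omega,\qquad\beta\le\delta,\qquad|B_4\setminus F|\le\delta.
\]
We set
\[
N:=\int_{B_4}(w^2+eq+q^2)\le4^{n+8}E(x,4r)\le c\delta,\qquad N':=N+\frac\omega\delta.
\]
The Sobolev embedding and \eqref{cacc1} with $t=3$ give $\|v\|^2_{L^4(B_3)}\le cN'$. Lemma \ref{lem:point} gives
\[
\|v\|^2_{L^1(B_3\cap F)}\le c\,(\beta N+N^2+\omega^2)\le c\delta N'.
\]
By H\"older's inequality on $B_3\cap F$ and on $B_3\setminus F$ we obtain
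\[
\|v\|_{B_3}^2\le\|v\|_{L^1(B_3\cap F)}^{2/3}\|v\|_{L^4(B_3)}^{4/3}+\delta^{1/2}\|v\|^2_{L^4(B_3)}\le c\delta^{1/3}N'.
\]
Hence \eqref{cacc1} with $t=2$ yields $\|v\|^2_{H^1(B_2)}\le c\delta^{1/6}N'$. Finally we use $eq\ge0$, the boundedness of $e$, and \eqref{cacc2}:
\begin{align*}
E(x,r)&\le\int\phi\,(w^2+ev)+c\|\rho\|_{B_2}+2\|v\|^2_{B_1}+2\|\rho\|^2_{B_1}\\
&\le cN^{1/2}\|v\|_{H^1(B_2)}+c\|v\|^2_{B_2}+c\omega\\
&\le c_*\delta^{1/12}N'.
\end{align*}
It remains to choose $\delta$ so small that $4^{n+8}c_*\delta^{1/12}\le1/2$.
\end{proof}

\subsection{Convergence of the discrete Tikhonov solutions}

\begin{theorem}\label{thm:tikh}
Let Assumption TR$_s$ hold. Let $h_j\to0$ and $\beta_j\to0$ satisfy
\[
\sup_j\frac{h_j^{8/(4-s)}}{\beta_j}<\infty,\qquad\frac{h_j^4}{\beta_j}\to0.
\]
Then $u_{\beta_j,h_j}\to u^\dagger$ in $L^2(\Omega)$.
\end{theorem}

\begin{proof}
We attach the index $j$ to all error quantities. The sets $F_\sigma$ increase to $\I$ as $\sigma\to0$, and the $e_j$ are uniformly bounded. By Lemma \ref{lem:weak} it suffices to prove $\|e_j\|_F\to0$ for a fixed $F=F_\sigma$. Every subsequence satisfies the hypotheses, so it is enough to prove this along some subsequence.

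Extend $e_j$ and $g_j$ by zero, and let $\mathcal M$ be the Hardy--Littlewood maximal operator. Since $\|g_j\|^2/\beta_j\le ch_j^4/\beta_j\to0$, the weak type $(1,1)$ inequality shows that $\mathcal M(g_j^2/\beta_j)\to0$ in measure. We pass to a subsequence which converges almost everywhere.

Take $\delta$ and $C_0$ from Lemma \ref{lem:decay} and put $\ell_j:=(\beta_j/\delta)^{1/4}$. For $r\ge\ell_j$ we have $h_j^2r^{s-4}\le h_j^2\beta_j^{-(4-s)/4}\le c$. Therefore
\begin{align*}
\omega_j(x,r)\le{}&\Big(\frac{h_j^4}{\beta_j}\Big)^{1/4}+c\,\mathcal M\Big(\frac{g_j^2}{\beta_j}\Big)(x)^{1/2}\\
&+r^{-n/2}\|u^\dagger-u^\dagger(x)\|_{B_{4r}(x)}+c\,m(x,r).
\end{align*}
For almost all $x\in F$, the first line tends to zero as $j\to\infty$ and the second as $r\to0$, by Lebesgue's theorem and Lemma \ref{lem:flat}. Fix such an $x$ which is also a density point of $F$, and let $0<\vartheta\le\delta$. There is $r_0>0$ such that for all large $j$ and all $r\in[\ell_j,r_0]$,
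\[
B_{5r}(x)\subset\Omega,\qquad|B_{4r}(x)\setminus F|\le\delta r^n,\qquad\omega_j(x,r)\le\min\Big\{\delta,\frac\vartheta{2C_0}\Big\}.
\]
For these radii Lemma \ref{lem:decay} shows that $E_j(x,4r)\le\vartheta$ implies $E_j(x,r)\le\vartheta$.

Let $r_j$ be the number of the form $4^i\ell_j$ in $(r_0/4,r_0]$. Lemma \ref{lem:weak} gives $E_j(x,r_j)\to0$. Descending from $r_j$ to $\ell_j$, we find $E_j(x,\ell_j)\le\vartheta$ for large $j$. As $\vartheta$ was arbitrary, Lemma \ref{lem:point} yields
\[
\ell_j^{-n}\int_{B_{\ell_j}(x)}e_j^2\le\frac1\delta E_j(x,\ell_j)\to0\qquad\text{for almost all }x\in F.
\]
We integrate over $F$. Dominated convergence and Fubini's theorem give
\[
\int_\Omega e_j(y)^2\,\frac{|F\cap B_{\ell_j}(y)|}{|B_{\ell_j}(y)|}\,dy\to0.
\]
The fraction tends to $1$ in $L^1(F)$, and $e_j$ is uniformly bounded. Hence $\|e_j\|_F\to0$.
\end{proof}

\section{Inexact Bregman iteration}\label{sec:bregman}

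\subsection{Comparison on a fixed mesh}
We compare $u_k$ with a Tikhonov solution on the same mesh whose parameter is much smaller than $1/\gamma_k$. In this way no discretization error accumulates along the iteration. The proof adapts the energy argument of \cite{Burger} and \cite[Lemma 3.8]{PW}.

\begin{lemma}\label{lem:comp}
For all $\beta>0$, $k\ge1$ and $f\in L^2(\Omega)$, the iterates of Algorithm \ref{alg} satisfy
\[
\|u_k-u_{\beta,h}\|^2\le c\Big(\beta\gamma_k+\|u_{\beta,h}-S_hf\|^2+\frac{\|f\|^2}{\gamma_k}+\frac{(1+\ln k)^2}k\Big),
\]
where $c$ is also independent of $f$.
\end{lemma}

\begin{proof}
Write $\bar u:=u_{\beta,h}$, $\bar p:=p_{\beta,h}$, $\hat u_i:=P(\lambda_i)$ and $\tau_i:=1/\alpha_i$. The optimality condition for \eqref{tikh} gives
\begin{equation}\label{vi}
(\bar p,u-\bar u)\le\beta(\bar u,u-\bar u)\le c\beta\qquad\forall u\in\Uad.
\end{equation}
Consider the Bregman distances
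\[
D_i:=\max_{u\in\Uad}\Big[\frac12\|\bar u\|^2-\frac12\|u\|^2-(\lambda_i,\bar u-u)\Big].
\]
The maximum is attained at $\hat u_i$, and $D_i\ge\frac12\|\bar u-\hat u_i\|^2$. We insert $\hat u_i$ in the definition of $D_{i-1}$ and use $\lambda_i-\lambda_{i-1}=\tau_i(\bar p+S_h^2(\bar u-u_i))$. With \eqref{vi} and \eqref{res} this gives
\begin{equation}\label{mono}
\begin{split}
D_i-D_{i-1}&\le(\lambda_i-\lambda_{i-1},\hat u_i-\bar u)\\
&\le c\beta\tau_i+\frac{\tau_i}4\|S_h(u_i-\hat u_i)\|^2\le c\,(\beta\tau_i+\eps_i^2).
\end{split}
\end{equation}

Next put $v_i:=-f+\sum_{j=1}^i\tau_jS_h(\bar u-u_j)$, so that $S_hv_i=\lambda_i-\gamma_i\bar p-S_hf$. We note the identity
\[
(\lambda_i,\bar u-\hat u_i)=(\bar u,\bar u-\hat u_i)-\frac12\|\bar u-\hat u_i\|^2-D_i.
\]
For $i\le k$ it yields
\begin{align*}
\frac12\|v_i\|^2-\frac12\|v_{i-1}\|^2&\le\tau_i(S_hv_i,\bar u-\hat u_i)+c\eps_i\|v_i\|\\
&\le\tau_i\Big(\frac12\|\bar u-S_hf\|^2+c\beta\gamma_k-D_i\Big)+c\eps_i\|v_i\|.
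\end{align*}
Let $A:=\|f\|^2+\gamma_k\|\bar u-S_hf\|^2+\beta\gamma_k^2$, $\Sigma:=\sum_{i\le k}\eps_i$ and $V:=\max_{0\le i\le k}\|v_i\|$. Summation up to the maximizing index gives $V^2\le c(A+\Sigma V)$, hence $V^2\le c(A+\Sigma^2)$. Summation up to $k$ then gives $\sum_{i\le k}\tau_iD_i\le c(A+\Sigma^2)$. By \eqref{mono} and \eqref{par},
\[
\gamma_kD_k\le\sum_{i=1}^k\tau_iD_i+c\beta\gamma_k^2+c\sum_{j=1}^k\gamma_{j-1}\eps_j^2\le c\,(A+\Sigma^2+\Sigma).
\]
The claim follows from $\Sigma\le c(1+\ln k)$, $\gamma_k^{-1}\le c/k$ and $\|u_k-\hat u_k\|\le c/k$.
\end{proof}

\subsection{Convergence under Assumption TR$_s$}

\begin{theorem}\label{thm:main}
Let Assumption TR$_s$ hold for some $s\in[0,2]$. Suppose that $k(h)\to\infty$ as $h\to0$ and that \eqref{rule} is satisfied. Then every choice of iterates in Algorithm \ref{alg} satisfies
\[
\|u^h_{k(h)}-u^\dagger\|\to0\qquad\text{as }h\to0.
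\]
If $|\I|=0$, condition \eqref{rule} can be dropped.
\end{theorem}

\begin{proof}
Fix $t>0$ and put $\beta(h):=t/\gamma_{k(h)}$. Then $u_{\beta(h),h}\to u^\dagger$ by Theorem \ref{thm:tikh}, or by Lemma \ref{lem:weak} if $|\I|=0$. For every $f\in L^2(\Omega)$, Lemma \ref{lem:comp} gives
\[
\limsup_{h\to0}\|u^h_{k(h)}-u^\dagger\|^2\le c\big(t+\|u^\dagger-Sf\|^2\big).
\]
Since $S$ has dense range, the right-hand side can be made arbitrarily small.
\end{proof}

\section{Examples showing sharpness}\label{sec:examples}
Let $\Omega=(0,1)^2$, $u_a=-1$, $u_b=1$ and $h\in\{\frac12,\frac14,\frac18,\dots\}$. A node $hi$ with $i\in\mathbb Z^2$ is called even or odd according to the sign $\varsigma:=(-1)^{i_1+i_2}$. We cut every grid square along the diagonal which joins its two even nodes. This is the Union Jack mesh. Its cells have diameter $\sqrt2h$, and the factor $\sqrt2$ is immaterial for \eqref{rule}.

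The hat function $\theta_i$ equals $(1-|x/h-i|_\infty)_+$ at an even node and $(1-|x/h-i|_1)_+$ at an odd node. For $v\in Y_h$ we have $(\nabla v,\nabla\theta_i)=h^2(L_hv)(hi)$, where $L_h$ is the five-point approximation of $-\Delta$. For unit spacing the two hats have integrals $\frac43$ and $\frac23$, and their moments $\int|x-i|^2\theta_i$ are $\frac8{15}$ and $\frac2{15}$. For smooth $f$, Taylor expansion thus gives
\begin{equation}\label{load}
h^{-2}(f,\theta_i)=\Big(1+\frac\varsigma3\Big)f(hi)+h^2\Big(\frac1{12}+\frac\varsigma{20}\Big)\Delta f(hi)+O(h^4).
\end{equation}

\subsection{A smooth target}
It is well known that the finite element Laplacian is not pointwise consistent on such meshes. We show that this makes stopping necessary even for an analytic, attainable target with inactive bounds.

\begin{theorem}\label{thm:smooth}
Let $u^\dagger=\frac12\sin(\pi x_1)\sin(\pi x_2)$ and $z=Su^\dagger$, and let the subproblems be solved exactly. If $\gamma_{k(h)}h^4\ge t>0$ along a sequence $h\to0$, then along this sequence
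\[
\liminf\|u^h_{k(h)}-u^\dagger\|\ge\frac t{t+1296}\cdot\frac{\sqrt2}5\,\|u^\dagger\|.
\]
Moreover, $\lim_{h\to0}\lim_{k\to\infty}\|u_k^h-u^\dagger\|=\frac{\sqrt2}5\|u^\dagger\|$.
\end{theorem}

\begin{proof}
Put $\Phi:=2u^\dagger$, $\mu:=\cos\pi h$ and $\kappa:=\pi^2h^2$. We identify $(a,a')\in\R^2$ with the element of $Y_h$ which equals $a\Phi$ at even nodes and $a'\Phi$ at odd nodes. On these functions the stiffness and mass matrices act as
\[
K=4\begin{pmatrix}1&-\mu\\-\mu&1\end{pmatrix},\qquad M=\frac{h^2}3\begin{pmatrix}2+\mu^2&\mu\\\mu&1\end{pmatrix}.
\]
Hence this two-dimensional space is invariant under $S_h$, which acts as $K^{-1}M$.

By the symmetry of the hats, $(\Phi,\theta_i)$ is $\Phi(hi)$ times a factor which depends only on the parity of the node. By \eqref{load} these factors form the vector $b=h^2(\frac43-\frac{4\kappa}{15},\frac23-\frac\kappa{15})+O(h^6)$. The $L^2$ projection of $\Phi$ onto $Y_h$ is therefore
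\[
M^{-1}b=\Big(1+\frac\kappa5,\ 1+\frac\kappa{10}\Big)+O(h^4),
\]
and $KM^{-1}b=\kappa(\frac{12}5,\frac85)+O(h^4)$. Since $z=\Phi/(4\pi^2)$, the projection of $z$ equals $S_hu^*$ with
\[
u^*=\frac{M^{-1}KM^{-1}b}{4\pi^2}=\frac12(1,1)-\frac15(1,-2)+O(h^2).
\]

As $h\to0$, the matrix $h^2M^{-1}K$ tends to $12\left(\begin{smallmatrix}1&-1\\-2&2\end{smallmatrix}\right)$. The limit has eigenvalues $0$ and $36$, with eigenvectors $(1,1)$ and $(1,-2)$. Also $\det(M^{-1}K)=72h^{-4}\sin^2\pi h$. So the eigenvalues of $M^{-1}K$ satisfy $\Lambda_0\to2\pi^2$ and $h^2\Lambda_1\to36$. The corresponding components $u^{(0)},u^{(1)}$ of $u^*$ have coefficients tending to $\frac12(1,1)$ and $-\frac15(1,-2)$. A linear function with vertex values $1,1,-2$ has mean square $\frac12$ on a triangle. Consequently
\[
u^{(0)}\to u^\dagger,\qquad\|u^{(1)}\|\to\frac{\sqrt2}5\|u^\dagger\|,\qquad\|u^{(0)}\|_{L^\infty}+\|u^{(1)}\|_{L^\infty}\to\frac9{10}.
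\]

Without bounds the exact iteration reads $u_k=u_{k-1}+\alpha_k^{-1}S_h^2(u^*-u_k)$ with $u_0=0$. Its solution is
\[
u_k=a_{k,0}u^{(0)}+a_{k,1}u^{(1)},\qquad a_{k,l}:=1-\prod_{i=1}^k\Big(1+\frac1{\alpha_i\Lambda_l^2}\Big)^{-1}.
\]
For small $h$ we have $|u_k|<1$ for all $k$. These functions are then also the exact iterates of Algorithm \ref{alg}, with $\lambda_k=u_k$. Both claims follow from $\gamma_k/(\gamma_k+\Lambda_l^2)\le a_{k,l}\le1$.
\end{proof}

\subsection{Rough targets}
For $s<2$ the obstruction is pollution. We first show that it is really present.

\begin{lemma}\label{lem:poll}
Let $B$ be a closed disc about $(\frac12,\frac12)$ with $|B|\le\frac1{100}$. Let $\varphi\ge0$ be smooth, nonzero and supported in $B$. Then there is $b>0$ such that
\[
\big|\{x\in\Omega:\ |R_h\varphi(x)|\ge bh^2\}\big|\ge\frac45\qquad\text{for all small }h.
\]
\end{lemma}

\begin{proof}
Put $f:=-\Delta\varphi$ and $\psi:=-\frac16S(\partial_1^2\partial_2^2\varphi)$. By odd reflection, $\psi$ is smooth up to the boundary. Consider the grid function
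\[
W:=\varphi+h^2\psi+\varsigma\Big(\frac{h^2}{24}f+\frac{h^4}{960}\Delta f\Big),
\]
which vanishes on $\partial\Omega$. For smooth $v$ we have
\[
L_hv=-\Delta v-\frac{h^2}{12}(\partial_1^4+\partial_2^4)v+O(h^4),\qquad L_h(\varsigma v)=\varsigma\,(8h^{-2}v-L_hv).
\]
These formulas show that $L_hW$ agrees with the right-hand side of \eqref{load} up to $O(h^4)$. Thus $L_h(R_h\varphi-W)=O(h^4)$. The discrete maximum principle gives $R_h\varphi-W=O(h^4)$ at the nodes. Hence $h^{-2}R_h\varphi\to\psi$ pointwise in $\Omega\setminus B$.

The function $\psi$ is harmonic in the connected set $\Omega\setminus B$. Suppose that it vanishes identically there. Testing with the harmonic polynomial $Q=x_1^4-6x_1^2x_2^2+x_2^4$ then gives $0=\int Q\Delta\psi=-4\int\varphi$, a contradiction. By analyticity, $\psi\ne0$ a.e.\ in $\Omega\setminus B$. We choose $b$ with $|\{|\psi|>b\}\setminus B|>\frac45$ and apply Fatou's lemma.
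\end{proof}

Next we show that no bounded control can compensate for pollution which oscillates on a short scale. We extend functions on $\Omega$ to $\R^2$ so that they are odd and $2$-periodic in each variable. For a power of two $d$ with $2h\le d\le1$ we put
\[
A_dv(x):=2v(x)-v(x_1+d,x_2)-v(x_1-d,x_2).
\]

\begin{lemma}\label{lem:diff}
For $f_1,f_2\in L^2(\Omega)$ we have
\begin{equation}\label{diff}
\|A_d^2S_h(Sf_1-S_hf_2)\|\le d^4\big(\|f_1\|+\|f_2\|\big).
\end{equation}
If $\varphi\in C_c^\infty(\Omega)$ is radial about $(\frac12,\frac12)$ and $\varphi^d:=\varphi(\cdot/d)$, then
\begin{equation}\label{scal}
R_h\varphi^d=(R_{h/d}\varphi)(\cdot/d),\qquad A_d^2R_h\varphi^d=16R_h\varphi^d.
\end{equation}
\end{lemma}

\begin{proof}
The mesh on $\R^2$ is invariant under reflections in grid lines and under translation by $(d,0)$. The extension of $v=Sf$, respectively $v=S_hf$, satisfies $(\nabla v,\nabla\xi)=(f,\xi)$ on the torus $\R^2/(2\mathbb Z)^2$ for all periodic $H^1$ functions, respectively finite element functions, $\xi$. Indeed, only the part of $\xi$ which is odd in both variables contributes, and this part vanishes on $\partial\Omega$. With $\tilde v:=v(\cdot+(d,0))-v$ we obtain on the torus
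\[
\|A_dv\|^2\le d^2\|\nabla\tilde v\|^2=d^2(\nabla v,\nabla A_dv)=d^2(f,A_dv).
\]
Since $A_d$ preserves oddness, it follows that $\|A_dv\|\le d^2\|f\|$ on $\Omega$. By translation invariance $A_d$ commutes with $S_h$. Two applications of the estimate prove \eqref{diff}.

The extension of $R_{h/d}\varphi-\varphi$ satisfies Galerkin orthogonality against every hat function on $\R^2$. This property is preserved by dilation, and $(R_{h/d}\varphi)(\cdot/d)$ vanishes on $\partial\Omega$. This proves the first identity in \eqref{scal}. The function $R_{h/d}\varphi$ is even about $x_1=\frac12$ and odd about $x_1=1$. So it changes sign under translation by $(1,0)$, which gives the second identity.
\end{proof}

\begin{theorem}\label{thm:rough}
Let $0\le s<2$, and let $\Gamma(h)>0$ satisfy $\limsup_{h\to0}\Gamma(h)h^{8/(4-s)}=\infty$. Then there are a target $z\in H^s(\Omega)$ and mesh sizes $h_j\to0$ such that, for large $j$, every choice of iterates in Algorithm \ref{alg} satisfies
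\[
\|u_k^{h_j}-u^\dagger\|\ge\frac14\qquad\text{for all }k\text{ with }\gamma_k\ge\Gamma(h_j).
\]
\end{theorem}

\begin{proof}
We construct the adjoint state as a sum of ever finer arrays of bumps. Choose radial functions $\varphi_j$ as in Lemma \ref{lem:poll}, supported in discs of area $2^{-j}/100$. By interpolation between $H^2$ and $H^4$ we can normalize them so that $\|d^{2+s}\varphi_j^d\|_{H^{2+s}(\Omega)}\le2^{-j}$ for all $d$. Let $b_j$ be the constants from Lemma \ref{lem:poll}.

Fix $j$. For small $h$ let $d$ be the largest power of two with $d^{4-s}\le b_jh^2/j$, and put
\[
t:=b_jh^2d^s,\qquad p:=d^{2+s}\varphi_j^d.
\]
Then $d^4\le t/j$. Up to constants depending on $j$, the numbers $d$ and $t$ are comparable to $h^{2/(4-s)}$ and $h^{8/(4-s)}$. As $h\to0$ we therefore have $d\to0$, $\|p\|_{H^1(\Omega)}\to0$ and, because $s<2$, also $h/d\to0$. Moreover $\limsup\Gamma(h)t=\infty$.

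We can thus choose $h_j$, with associated $d_j,t_j,p_j$, inductively such that
\begin{enumerate}
\item[(i)] $2h_j\le d_j\le1/j$, $t_j\le1$ and $\Gamma(h_j)t_j\ge j$;
\item[(ii)] $|A_{d_j}^2R_{h_j}p_j|\ge16t_j$ on a subset of $\Omega$ of measure at least $\frac45$;
\item[(iii)] $\|R_{h_i}p_j\|_{L^\infty}\le2^{-j}t_i$ for all $i<j$.
\end{enumerate}
Here (ii) follows from Lemma \ref{lem:poll} and \eqref{scal}. Property (iii) is possible because each $R_{h_i}\colon H_0^1(\Omega)\to L^\infty(\Omega)$ is bounded.

Since $\max\{|a+a'|,|a-a'|\}\ge|a'|$, we can successively pick signs $\sigma_j=\pm1$ such that $|A_{d_j}^2R_{h_j}\sum_{i\le j}\sigma_ip_i|\ge16t_j$ on a set of measure at least $\frac25$. Now define
\[
p^\dagger:=\sum_{j=1}^\infty\sigma_jp_j,\qquad u^\dagger:=\operatorname{sign}p^\dagger,\qquad z:=Su^\dagger-\Delta p^\dagger,
\]
with $\operatorname{sign}0=0$. Then $p^\dagger\in H^{2+s}(\Omega)\cap H^1_0(\Omega)$ and $z\in H^s(\Omega)$. By \eqref{opt}, $u^\dagger$ solves \eqref{P} with adjoint state $p^\dagger$. Both vanish outside a set of measure at most $\frac1{100}$. The operator $A_d^2$ has the coefficients $1,-4,6,-4,1$. By (iii), the terms with $i>j$ contribute at most $8t_j$ to $|A_{d_j}^2R_{h_j}p^\dagger|$. Hence
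\begin{equation}\label{big}
|A_{d_j}^2R_{h_j}p^\dagger|\ge8t_j\quad\text{on a set of measure at least }\tfrac25.
\end{equation}

Let $h=h_j$ and $\gamma_k\ge\Gamma(h_j)$. The average $\tilde u:=\gamma_k^{-1}\sum_{i\le k}\alpha_i^{-1}u_i$ satisfies $\|\tilde u\|\le c$ by \eqref{res}, and
\begin{equation}\label{lam}
\frac{\lambda_k}{\gamma_k}=S_h(z-S_h\tilde u)=R_hp^\dagger+S_h(Su^\dagger-S_h\tilde u).
\end{equation}
By \eqref{diff}, the image of the last term under $A_{d_j}^2$ has norm at most $cd_j^4\le ct_j/j$. Its modulus therefore exceeds $4t_j$ only on a set of measure $O(j^{-2})$. With \eqref{big} and (i) we get
\[
|A_{d_j}^2\lambda_k|\ge4\gamma_kt_j\ge4j>16
\]
on a set of measure at least $\frac25-o(1)$ as $j\to\infty$.

For each $x$ in this set, $|\lambda_k|>1$ at one of the five points $(x_1+id_j,x_2)$ with $|i|\le2$. These points lie in $\Omega$ unless $x$ belongs to boundary strips of total area $4d_j$. So the subset of $\Omega$ on which $|\lambda_k|>1$ has measure at least $\frac8{100}-o(1)$. It follows that $\|P(\lambda_k)-u^\dagger\|^2\ge\frac7{100}-o(1)$. Finally, $\gamma_k\ge j$ forces $k\to\infty$, so $\|u_k-P(\lambda_k)\|\le c/k\to0$. All these estimates are uniform in $k$ and in the choice of iterates. Since $\frac7{100}>\frac1{16}$, the proof is complete.
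\end{proof}

A source condition does not remove this obstruction. The same proof applies with the bounds $u_a=-\mathbf 1_{\{p^\dagger\ge0\}}$ and $u_b=\mathbf 1_{\{p^\dagger\le0\}}$ and with $u^\dagger=0$. This solution satisfies the source condition of \cite{P} with source element zero.

Both examples also apply to $u_{\beta,h}$ with $1/\beta$ in place of $\gamma_k$. For Theorem \ref{thm:smooth}, note that $u_{\beta,h}$ is one exact step with $\alpha_1=\beta$. For Theorem \ref{thm:rough}, use \eqref{lam} with $p_{\beta,h}/\beta$ in place of $\lambda_k$ and $\tilde u=u_{\beta,h}$. Together with Theorems \ref{thm:tikh} and \ref{thm:main}, this gives the following characterization.

\begin{corollary}
In the setting of this section let $s\ge0$ and $k(h)\to\infty$. Then $u^h_{k(h)}\to u^\dagger$ in $L^2(\Omega)$ for every $z\in H^s(\Omega)$ and every choice of iterates if and only if \eqref{rule} holds. Likewise, if $\beta(h)\to0$, then $u_{\beta(h),h}\to u^\dagger$ for every $z\in H^s(\Omega)$ if and only if \eqref{rule} holds with $1/\beta(h)$ in place of $\gamma_{k(h)}$.
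\end{corollary}

\section{Conclusion}\label{sec:conclusion}
For the Poisson problem, the discretized Bregman method needs no upper bound on the stopping index if the solution is bang-bang. In general a bound is necessary. The admissible growth of $\gamma_{k(h)}$ is given by \eqref{rule} and ranges from $O(h^{-2})$ for $L^2$ targets to $o(h^{-4})$ for piecewise $H^2$ targets.

The results concern convergence and give no rates, as no regularity of $u^\dagger$ is assumed. Necessity was shown on one family of uniform meshes in two dimensions, so particular other meshes may permit later stopping.

\begin{thebibliography}{99}

\bibitem{ADS} S.~N. Antontsev, J.~I. D\'iaz, and S.~Shmarev. \emph{Energy Methods for Free Boundary Problems}. Birkh\"auser, 2002.

\bibitem{Burger} M.~Burger, E.~Resmerita, and L.~He. Error estimation for Bregman iterations and inverse scale space methods in image restoration. \emph{Computing} 81, 2007.

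\bibitem{DH} K.~Deckelnick and M.~Hinze. A note on the approximation of elliptic control problems with bang-bang controls. \emph{Comput. Optim. Appl.} 51, 2012.

\bibitem{DGS} A.~Demlow, J.~Guzm\'an, and A.~H. Schatz. Local energy estimates for the finite element method on sharply varying grids. \emph{Math. Comp.} 80, 2011.

\bibitem{GKVW} F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner. Quasi-best approximation in optimization with PDE constraints. \emph{Inverse Problems} 36:014004, 2020.

\bibitem{Gia} M.~Giaquinta. \emph{Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems}. Princeton University Press, 1983.

\bibitem{Hinze} M.~Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. \emph{Comput. Optim. Appl.} 30, 2005.

\bibitem{LLSY} U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang. Robust finite element discretization and solvers for distributed elliptic optimal control problems. arXiv:2207.04664, 2022.

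\bibitem{NS} J.~A. Nitsche and A.~H. Schatz. Interior estimates for Ritz--Galerkin methods. \emph{Math. Comp.} 28, 1974.

\bibitem{Osher} S.~Osher, M.~Burger, D.~Goldfarb, J.~Xu, and W.~Yin. An iterative regularization method for total variation-based image restoration. \emph{Multiscale Model. Simul.} 4, 2005.

\bibitem{PV} R.~Plato and G.~Vainikko. On the regularization of projection methods for solving ill-posed problems. \emph{Numer. Math.} 57, 1990.

\bibitem{P} F.~P\"orner. An inexact iterative Bregman method for optimal control problems. arXiv:1702.04547, 2017.

\bibitem{PW} F.~P\"orner and D.~Wachsmuth. An iterative Bregman regularization method for optimal control problems with inequality constraints. arXiv:1603.05792, 2016.

\bibitem{W13} D.~Wachsmuth. Adaptive regularization and discretization of bang-bang optimal control problems. \emph{Electron. Trans. Numer. Anal.} 40, 2013.

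\bibitem{W15} D.~Wachsmuth. Robust error estimates for regularization and discretization of bang-bang control problems. \emph{Comput. Optim. Appl.} 62, 2015.

\end{thebibliography}

\end{document}
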